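\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Rs}{R^{\mathrm{safe}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\alg}{\textsc{GuardMDP}}

\title{Safe Exploration in Finite Markov Decision Processes\\ without Trusting the Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that explores under an unknown safety constraint must predict whether a state is safe before going there. Methods based on Gaussian processes make this prediction from a kernel and a norm bound, and their safety guarantee is lost if either is wrong. In this paper, we separate the regularity that keeps the agent safe from the regularity that makes it fast. Our algorithm, \alg, explores finite Markov decision processes (MDPs) safely for every constraint with a given Lipschitz constant, and needs no norm bound. On any MDP it attains the completeness guarantee of \textsc{SafeMDP} with a number of measurements that depends on the depth of the reachable region rather than its size. On finely discretized $d$-dimensional terrains we determine the optimal rate. If safety is required for all constraints of smoothness $\alpha$, and the true constraint has an unknown smoothness $\nu\ge\alpha$, then $\epsilon^{-2-1/\alpha-(d-1)/\nu}$ measurements are necessary and sufficient for accuracy $\epsilon$, up to logarithmic factors. A cautious safety assumption is therefore paid for in one dimension out of $d$.
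\end{abstract}

\section{Introduction}

A robot that maps unfamiliar ground cannot discover a hazard by driving into it. It has to extrapolate from the places it has measured, and its designer has to decide how much regularity to assume. A strong assumption lets each measurement say a lot, but endangers the robot if it is false. A weak assumption is easier to defend, but appears to force the robot to inspect the whole area closely, even when the ground turns out to be smooth.

In this paper, we show that most of this conflict can be avoided, and we quantify the part that cannot. The robot needs the weak assumption only along the routes that it drives, and these are one-dimensional. The rest of the map can be filled in by a model on which its safety does not depend.

\textbf{Related Work.} Building on safe Bayesian optimization~\cite{sui} and on the ergodicity requirement of~\cite{moldovan}, Turchetta et al.~\cite{safemdp} introduced \textsc{SafeMDP}. It is given a Lipschitz constant of the constraint and a bound on its norm in the reproducing kernel Hilbert space (RKHS) of a Gaussian process (GP). Their main theorem states that, with high probability, the agent stays safe and identifies the safely reachable set $\Rb_0(S_0)$ to accuracy $\epsilon$ within $t$ measurements, where $t$ is the least solution of
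\begin{equation}\label{eq:old}
\frac{t}{\beta_t\gamma_t}\ \ge\ \frac{8\,|\Rb_0(S_0)|}{\epsilon^2\log(1+\sigma^{-2})}.
\end{equation}
Here $\sigma$ is the noise level, $\gamma_t$ is the information capacity of the kernel, and $\beta_t$ is at least of order $\gamma_t$. Later work adds rewards~\cite{wachi}, or expands the safe set only towards requested targets~\cite{goose}, an idea that we also use. The best general bound that we know of is that of Prajapat et al.~\cite{sage}, who treat continuous systems and remove the factor $|\Rb_0(S_0)|$ from~\eqref{eq:old}. All of these GP methods need a correct norm bound for their safety guarantee.

Fiedler et al.~\cite{fiedler} identify this requirement as a central obstacle in practice. In the bandit setting, they base safety on a Lipschitz constant and a noise bound, and use the GP only to select queries. The separation of the two roles is their idea; they prove safety and study exploration empirically. Tokmak et al.~\cite{tokmak} instead estimate the norm from data. Murali et al.~\cite{colsafe} explore MDPs under Lipschitz continuity alone, with a number of measurements proportional to the number of states. In contrast to these works, we prove that smoothness which is not assumed for safety still reduces the number of measurements, and we determine by how much.

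Without a safety constraint, $\epsilon^{-2-d/\nu}$ is the classical sample size for estimating or optimizing a function of smoothness $\nu$~\cite{stone,scarlett}, and confidence statements cannot adapt to an unknown $\nu$~\cite{low}. We borrow several tools from that literature and its neighbors: predictors that abstain until they have enough data~\cite{kwik}, determinant potentials~\cite{srinivas}, fresh batches of samples~\cite{batches}, local models for Mat\'ern functions~\cite{janz,shekhar}, and growing norm bounds~\cite{hyper}. Our bound on the routes combines the analysis of greedy online Steiner trees~\cite{imase,alon} with length bounds from semialgebraic geometry~\cite{yomdin,kurdyka}.

\textbf{Contribution.} We introduce \alg{} and strengthen the main theorem of~\cite{safemdp} in its hypotheses and its bound. For every finite MDP and every kernel, safety requires only Lipschitz continuity, and no norm bound is supplied. The factor $|\Rb_0(S_0)|$ in~\eqref{eq:old} is replaced by a depth $D\le|\Rb_0(S_0)|$, and $\beta_t$ by logarithms (Theorem~\ref{thm:general}). Our main result is the rate $\epsilon^{-2-1/\alpha-(d-1)/\nu}$ on terrains, attained without knowledge of $\nu$ (Theorem~\ref{thm:terrain}). For $d\ge2$ and $\nu>\alpha$, it is polynomially smaller than $\epsilon^{-2-d/\alpha}$, the best possible worst-case bound under the assumption used for safety. Both results come with lower bounds that match up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:spider}). We are not aware of an earlier upper or lower bound for adaptation to unknown smoothness in safe exploration.

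\section{Problem Statement}

We work in the setting of~\cite{safemdp}. The MDP has a finite state set $\cS$ and known deterministic transitions. A \emph{path} is a sequence of states joined by transitions. A state $s$ is safe if $r(s)\ge h$, where the threshold $h$ is known and the safety feature $r$ is not. The agent starts in a nonempty seed set $S_0$, in which every state can be reached from every other by a path in $S_0$. At its current state $s$ it may measure $r(s)+\omega$, repeatedly if it wishes. Conditionally on the past, $\omega$ is $\sigma$-sub-Gaussian, which includes zero-mean noise bounded by $\sigma$. As in~\cite{safemdp}, we count measurements and not movements.

\textbf{Assumptions on the safety feature.} The states lie in a metric space $(\cX,\rho)$, which is either $\cS$ itself or the Euclidean cube $[0,1]^d$. Every safety feature in this paper is a function $r\colon\cX\to\mathbb R$ that is $L$-Lipschitz, for a known $L$, and satisfies $r\ge h$ on $S_0$.

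Further regularity is expressed in two ways. For a kernel $k$, we write $\|\cdot\|_k$ for the RKHS norm. We let $\gamma_t$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over the kernel matrices $\mathbf K$ of at most $t$ states, with repetitions allowed. On the cube, $r\in\cF^\nu(B)$ means that on every axis-parallel subcube, of any side $\ell$, the function $r$ is within $B\ell^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. We write $\cH^\nu(B)$ for the ball of radius $B$ in the RKHS of a fixed Mat\'ern-$\nu$ kernel. Then $\cH^\nu(B)\subseteq\cF^\nu(CB)$, and every safety feature lies in $\cF^1(\sqrt d L)$ (Lemma~\ref{lem:classes}).

The constants $C,c>0$ may change between occurrences. They are absolute when $\cX=\cS$. On the cube, they depend only on $d$, the smoothness indices, the choice of Mat\'ern kernels and the degree $p$ introduced below.

\textbf{Goal.} For $v\colon\cX\to[-\infty,\infty)$ and $X\subseteq\cS$, let
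\[
Z_v(X)=\{s\in\cS\mid \exists x\in X\colon v(x)-L\rho(x,s)\ge h\}.
\]
These states are safe if $v\le r$ on $X$. For $\theta\ge0$, put $\Rs_\theta(S)=S\cup Z_{r-\theta}(S)$. Let $R_\theta(S)$ consist of the states of $\Rs_\theta(S)$ that can be reached from $S$ in at most one step and have a path back to $S$ within $\Rs_\theta(S)$. Iterating $R_\theta$ from $S_0$ gives the limit $\Rb_\theta(S_0)$, which is the benchmark of~\cite{safemdp}.

Exploration is \emph{safe} if every visited state is safe and has a path of safe states back to $S_0$. After $t$ measurements, the algorithm holds a report $\hat S_t$, which stays fixed once the algorithm stops. The report is \emph{correct} if
\[
\Rb_\epsilon(S_0)\subseteq\hat S_t\subseteq\Rb_0(S_0).
\]
We ask for safety on a large \emph{trusted} class of features, and for a report that becomes correct early if $r$ belongs to a smaller class. Both should hold with probability at least $1-\delta$.

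Our bounds involve the work needed to reach a single state. For $Y\subseteq\cS$, let $E(Y)$ be the strongly connected component containing $S_0$ in the transition graph restricted to $S_0\cup Y$. A \emph{$v$-chain from $Y$ to $x_n$} is a sequence of states $(x_1,\dots,x_n)$ with
\[
x_i\in E\big(Y\cup Z_v(\{x_1,\dots,x_{i-1}\})\big),\qquad i=1,\dots,n.
\]
We call $x_1,\dots,x_{n-1}$ its \emph{witnesses}. An agent that knows $Y$ to be safe can reach $x_n$ by confirming $r\ge v$ at each witness in turn. Let $U_n(v)$ be the set of endpoints of $v$-chains from $\emptyset$ with at most $n$ entries, so that $U_0(v)=\emptyset$, and let $U(v)=\bigcup_nU_n(v)$. Lemma~\ref{lem:chains} shows that $U(r-\theta)=\Rb_\theta(S_0)$. The \emph{depth} is
\[
D=\min\{n\mid U_n(r-3\epsilon/4)=U(r-3\epsilon/4)\}.
\]
A shortest chain has distinct entries, so $D\le|\Rb_0(S_0)|$.

Finally, let $\Delta=\epsilon/(64L)$. An MDP in the cube is a \emph{terrain} if
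\begin{enumerate}
\item[(T1)] every point of the cube is within $\Delta$ of a state;
\item[(T2)] every transition moves the agent by at most $\Delta$;
\item[(T3)] for all states $s,s'$, some path from $s$ to $s'$ stays within $\Delta$ of the segment $[s,s']$.
\end{enumerate}
A regular grid on the cube with nearest-neighbor moves and spacing at most $\Delta/\sqrt d$ is an example. These conditions concern the known dynamics only. They do not restrict the shape of the safe region.

\section{\alg{} Algorithm}

The algorithm has two parts. A \emph{planner} uses a model that may be wrong to decide which states are worth measuring, and proposes a chain to each of them. A \emph{guard} uses a trusted model to test the witnesses of that chain. It maintains a set $Y$ of certified states, and the agent moves only within $E(Y)$. Algorithm~\ref{alg:run} describes one \emph{run} of this scheme. \alg{} interleaves runs with increasingly cautious planners.

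\begin{algorithm}[t]
\caption{Run $j$ of \alg}\label{alg:run}
\begin{algorithmic}
\STATE \textbf{Inputs:} MDP, $S_0$, $h$, $L$, $\sigma$, $\epsilon$, $\delta$, guard model $\cM_0$, planner model $\cM_j$
\STATE $Y\gets\emptyset$, $v\gets-\infty$; the guard and the planner start with separate, empty lists of sites
\FOR{round $n=1,2,\dots$}
  \WHILE{some $z\in U_n(v-\epsilon/4)$ is not covered by the planner}
    \STATE Select a cheapest $v$-chain from $Y$ to $z$
    \FOR{each witness $x$ of this chain, in order}
      \STATE If the guard does not cover $x$, append $x$ to its sites and refresh that block
      \STATE If $\mu_0(x)-\epsilon/8<v(x)$, \textbf{abort} the run
      \STATE $Y\gets Y\cup Z_v(\{x\})$
    \ENDFOR
    \STATE Append $z$ to the sites of the planner
  \ENDWHILE
  \STATE Refresh each planner block that gained a site in this round, and apply~\eqref{eq:v}
  \STATE If the planner covers $U(v-\epsilon/2)$, \textbf{return} $U(v-\epsilon/2)$
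\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Models.} A \emph{model} partitions $\cX$ into blocks. Given a list of states $x_1,\dots,x_n$ in a block, called \emph{sites}, it declares some points of the block \emph{covered}, and assigns to each covered $y$ weights $\w(y)\in\mathbb R^n$ with $\|\w(y)\|_2\le1$. The empty list covers nothing, every site is covered, and appending a site uncovers nothing. A list is \emph{admissible} if no site is covered by its predecessors. The \emph{capacity} of the model is the greatest length of an admissible list. The model \emph{fits} $r$ if
\[
\Big|r(y)-\sum_i\w_i(y)\,r(x_i)\Big|\le\epsilon/16
\]
for every admissible list and every point $y$ that it covers. We use three models.

The \emph{Lipschitz model} has any blocks of diameter at most $\epsilon/(16L)$. The first site covers its whole block, with weight $1$.

The \emph{GP model} with parameter $\lambda>0$ has a single block. With $\mathbf k(y)=(k(x_i,y))_i$, it sets $\w(y)=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k(y)$. A nonempty list covers $y$ if the posterior variance $k(y,y)-\mathbf k(y)^{\mathrm T}\w(y)$ is at most $\lambda$.

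The \emph{polynomial model} of level $j$ and degree $p\ge1$, used when $\epsilon\le L$, has as blocks the dyadic subcubes of side $2^{-j}$. They are half-open except at the boundary of the cube. Rescale a block to unit side, and let $\phi(y)\in[0,1]^P$ list the monomials of degree at most $p$ in the rescaled coordinates, the constant first. Set
\[
\mathbf V=\eta^2\mathbf J+\sum_i\phi(x_i)\phi(x_i)^{\mathrm T},\qquad \mathbf J=\mathrm{diag}(0,1,\dots,1),\qquad \eta=c_0\epsilon/L,
\]
where $c_0=c_0(d,p)\le1$ is fixed in the proof of Lemma~\ref{lem:models}. A nonempty list covers $y$ if $\phi(y)^{\mathrm T}\mathbf V^{-1}\phi(y)\le1$, and $\w_i(y)=\phi(x_i)^{\mathrm T}\mathbf V^{-1}\phi(y)$. Lemma~\ref{lem:models} bounds the capacity by a number $q_p=C(d,p)\log(3L/\epsilon)\ge1$. It also shows that the model fits $\cF^\nu(B)$ from level
\[
j(\nu,B)=\min\{j\ge1\mid 2^{j\nu}\ge64\sqrt{q_p}\,B/\epsilon\}
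\]
onwards.

\textbf{Sampling.} To \emph{refresh} a block with $n$ sites, the agent takes $\kappa$ new measurements at each site. The estimate at a covered point $y$ becomes $\sum_i\w_i(y)\bar r_i$, where $\bar r_i$ is the mean of the new measurements at $x_i$. For the $u$-th refresh of run $j$, we use
\begin{equation}\label{eq:kappa}
\kappa=\Big\lceil\frac{2^{11}\sigma^2}{\epsilon^2}\log\frac{8(j+1)^2u^2\min\{|\cX|,5^n\}}{\delta}\Big\rceil .
\end{equation}
We write $\mu_0$ for the estimate of the guard and $\mu$ for that of the planner.

\textbf{Classification.} The planner keeps a function $v$ that it believes to be a lower bound on $r$. After refreshing a block $Q$, it sets, for all $y\in\cX$,
\begin{equation}\label{eq:v}
v(y)\gets\max\Big\{v(y),\ \sup_{y'\in Q\text{ covered}}\big(\mu(y')-3\epsilon/8-L\rho(y,y')\big)\Big\}.
\end{equation}
Thus $v$ never decreases, and it is $L$-Lipschitz after the first update. Targets are selected with $v-\epsilon/4$, which leaves room for a cheap $v$-chain to them. The stopping rule uses $v-\epsilon/2$, so that the run need not resolve marginal passages.

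\textbf{Cheapest safe route.} The \emph{cost} of a chain is the number of guard blocks that contain one of its witnesses. A cheapest chain can be found by a finite search. To take a measurement, the agent returns to $S_0$ within the set $E(Y)$ of the run that measured last, and continues within the set $E(Y)$ of the current run.

\textbf{Unknown smoothness.} \alg{} receives models $\cM_0,\cM_1,\dots$ and executes runs $j=0,1,\dots$, which share no data. Run $0$ plans with the trusted model. At tick $i=1,2,\dots$, each unfinished run $j$ for which $(j+1)^2$ divides $i$ takes its next measurement, and then computes until it ends or needs another one. The report is the set returned by the run of largest index that has returned so far, or $S_0$ if there is none. When run $0$ returns, its set becomes the final report and the algorithm stops.

\section{Theoretical Results}

The sites depend on earlier noise, but each refresh fixes its weights before it draws its samples. This gives the following confidence statement.

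\begin{lemma}\label{lem:conf}
There is an event $\cE$ of probability at least $1-\delta$ on which every refresh of a model that fits $r$ estimates $r$ to within $\epsilon/8$ at all covered points of the block.
\end{lemma}

Safety and ergodicity then depend on the guard alone.

\begin{lemma}\label{lem:safe}
Every run ends after finitely many of its own steps, and measures only at states in its set $E(Y)$. If $\cM_0$ fits $r$, then on $\cE$ we have $E(Y)\subseteq\Rb_0(S_0)$ throughout every run, and the exploration is safe.
\end{lemma}

Our first theorem covers all MDPs and kernels. By the action-state construction of~\cite{safemdp}, it also covers safety features that depend on actions.

\begin{theorem}\label{thm:general}
Let $\cX=\cS$, let $\cM_0$ be a Lipschitz model, and for $j\ge1$ let $\cM_j$ be the GP model of a kernel $k$ with $\lambda=4^{-j-4}$. Let $\cN\le|\Rb_0(S_0)|$ be the number of blocks of $\cM_0$ that meet $\Rb_0(S_0)$. For every safety feature $r$, the following hold with probability at least $1-\delta$.
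\begin{enumerate}
\item[(i)] \alg{} explores safely.
\item[(ii)] It stops with a correct report after at most $C\cN\lceil\sigma^2/\epsilon^2\rceil\log(2\cN/\delta)$ measurements.
\item[(iii)] Suppose that $\|r\|_k\le B$, where $B\ge2\epsilon$. Let $j=\lceil\log_2(B/\epsilon)\rceil$, and let $\tau$ be the least positive integer with $\tau\ge(3\gamma_\tau+2)\lceil2^{10}\sigma^2B^2/\epsilon^2\rceil$. Then $\hat S_t$ is correct for all
\[
t\ \ge\ C\,D\,(\gamma_\tau+1)\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil\,j^2\log\frac{2j|\cS|}{\delta}.
\]
\end{enumerate}
\end{theorem}

The inequality defining $\tau$ has the form of~\eqref{eq:old}, with a multiple of $B^2$ in place of $\beta_t|\Rb_0(S_0)|$. The algorithm is not told $B$. If $B$ is known and trusted, one can execute run $j$ alone and omit the measurements and tests of the guard, because $v\le r$ by Lemma~\ref{lem:complete}. Lemma~\ref{lem:cost} then gives order $\gamma_\tau\min\{\gamma_\tau,D\}/\epsilon^2$, for fixed $\sigma$ and up to logarithms, compared with order $\gamma^2/\epsilon^2$ in~\cite{sage}.

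Part (iii) charges a whole chain to each site of the planner. On a terrain, the chains can share most of their work. To state this, define the two resolutions
\[
N_A=(A/\epsilon)^{1/\alpha},\qquad N_B=(B/\epsilon)^{1/\nu}.
\]

\begin{theorem}\label{thm:terrain}
Let $\cX=[0,1]^d$, $\epsilon\le L$, $0<\alpha,\nu<p+1$, and $1\le N_B\le N_A\le\sqrt dL/\epsilon$. Let $\cM_0$ be the polynomial model of level $j(\alpha,A)$, and for $j\ge1$ let $\cM_j$ be that of level $j$. These choices do not involve $\nu$ or $B$. Put
\[
\Lambda=C\lceil\sigma^2/\epsilon^2\rceil\log^C(3L/\epsilon)\log(2/\delta).
\]
For every safety feature $r\in\cF^\alpha(A)$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \alg{} explores safely.
\item[(ii)] It stops with a correct report after at most $\Lambda N_A^d$ measurements.
\item[(iii)] If the MDP is a terrain and $r\in\cF^\nu(B)$, then $\hat S_t$ is correct for all $t\ge\Lambda N_AN_B^{d-1}$.
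\end{enumerate}
\end{theorem}

These bounds do not depend on the number of states. The choice $(\alpha,A)=(1,\sqrt dL)$ assumes nothing beyond Lipschitz continuity, and gives the rate $\epsilon^{-3-(d-1)/\nu}$. The upper bounds on $N_A$ and $N_B$ lose no generality. If $N_A>\sqrt dL/\epsilon$, one should trust the Lipschitz class instead, and if $N_B>N_A$, part (ii) is the better bound.

The rate has a simple interpretation. The planner has to visit about $N_B^d$ cells. A network connecting them has length about $N_B^{d-1}$, and the guard makes about $N_A$ checks per unit length. The work in the proof lies in building such a network online, inside a region whose shape is unknown. The next theorem shows that no algorithm avoids this cost.

\begin{theorem}\label{thm:lower}
Consider any terrain with $S_0=\{s_0\}$, $h=0$ and independent Gaussian noise of variance $\sigma^2$. Let $\delta\le1/10$ and $C\le N_B\le N_A\le\sqrt dL/\epsilon$. Suppose that an algorithm, which may know $\alpha,A,\nu,B$, is safe with probability at least $1-\delta$ for every safety feature in $\cF^\alpha(A)$. Suppose also that $\hat S_t$ is correct with probability at least $1-\delta$ for those of them that lie in $\cF^\nu(B)\cap\cH^\nu(B)$. Then
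\[
t\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\,N_AN_B^{d-1}\log\frac1\delta .
\]
If $\delta\le cN_A^{-2d}$, the same holds with $\cH^\alpha(A)$ in place of $\cF^\alpha(A)$.
\end{theorem}

Hence, for $\epsilon\le\sigma$, Theorem~\ref{thm:terrain}(iii) is optimal on every terrain up to powers of $\log(3L/\epsilon)$. The case $(\nu,B)=(\alpha,A)$ shows the same for part (ii). The gap between the two parts is therefore inherent. On smooth ground, the report can be correct long before any algorithm could guarantee this for the whole trusted class. Our agent never moves on the strength of the report alone.

For general MDPs, the product of depth and information capacity is also necessary.

\begin{theorem}\label{thm:spider}
Let $M,I\ge1$ be integers, let $\delta\le1/10$, and let the noise be independent standard Gaussian. There are an MDP with at most $9MI$ states, a metric, a Lipschitz constant, a kernel and a bound $B$, with $\gamma_\tau\le CM$, for which the following holds. Suppose that an algorithm is safe for every safety feature, and that $\hat S_t$ is correct whenever $\|r\|_k\le B$ and $D\le9I$, each with probability at least $1-\delta$. Then $t\ge MI\log(1/\delta)/(14\epsilon^2)$.
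\end{theorem}

\section{Example}

Consider a rover on a planar terrain whose safety feature has bounded Mat\'ern-$5/2$ norm. Table~\ref{tab} evaluates the guarantees as $\epsilon\to0$, using the usual rate $\gamma_t=\tilde O(t^{2/7})$ for the earlier GP methods~\cite{vakili}. When \alg{} trusts only the Lipschitz constant, its bound is already smaller than the earlier bounds that trust the kernel and the norm. Trusting more improves it further. This is a comparison of bounds; we report no simulations.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Safety relies on & Bound on measurements\\
\midrule
\textsc{SafeMDP}~\cite{safemdp} & $L$, Mat\'ern-$5/2$ norm & $|\Rb_0(S_0)|^{7/3}\epsilon^{-14/3}$\\
Prajapat et al.~\cite{sage} & Mat\'ern-$5/2$ norm & $\epsilon^{-14/3}$\\
Murali et al.~\cite{colsafe} & $L$ & $|\cS|\epsilon^{-2}$, at least of order $\epsilon^{-4}$\\
\midrule
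\alg & $L$ & $\epsilon^{-17/5}$\\
\alg & $L$, Mat\'ern-$3/2$ norm & $\epsilon^{-46/15}$\\
\alg & $L$, Mat\'ern-$5/2$ norm & $\epsilon^{-14/5}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $d=2$ and $\nu=5/2$, without logarithmic factors. The bounds of~\cite{sage,colsafe} count measurements until all confidence intervals on the certified set have width of order $\epsilon$.}\label{tab}
\end{table}

\section{Conclusion}

A safe explorer can profit from smoothness on which its safety does not rely. We showed this for arbitrary finite MDPs, and on terrains we determined the optimal rate for every pair of trusted and true smoothness. The upper and lower bounds differ by logarithmic factors. They concern measurements only: we do not bound the distance traveled, and we do not claim that cheapest chains can be computed in polynomial time.

{\small
\begin{thebibliography}{99}
\bibitem{alon} N.~Alon and Y.~Azar. On-line Steiner trees in the Euclidean plane. \emph{Discrete Comput. Geom.}, 1993.
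\bibitem{hyper} F.~Berkenkamp, A.~P.~Schoellig, and A.~Krause. No-regret Bayesian optimization with unknown hyperparameters. \emph{JMLR}, 2019.
\bibitem{fiedler} C.~Fiedler, J.~Menn, L.~Kreisk\"other, and S.~Trimpe. On safety in safe Bayesian optimization. arXiv:2403.12948, 2024.
\bibitem{garivier} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 2019.
\bibitem{imase} M.~Imase and B.~M.~Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.}, 1991.
\bibitem{janz} D.~Janz, D.~Burt, and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.
\bibitem{kocel} B.~Kocel-Cynk. Definable stratification satisfying the Whitney property with exponent 1. \emph{Ann. Polon. Math.} 92:155--162, 2007.
\bibitem{kurdyka} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43:137--177, 2006.
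\bibitem{kwik} L.~Li, M.~L.~Littman, and T.~J.~Walsh. Knows what it knows: A framework for self-aware learning. \emph{ICML}, 2008.
\bibitem{batches} Z.~Li and J.~Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{low} M.~G.~Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 1997.
\bibitem{moldovan} T.~M.~Moldovan and P.~Abbeel. Safe exploration in Markov decision processes. \emph{ICML}, 2012.
\bibitem{colsafe} S.~Murali, S.~A.~Deka, and D.~Baumann. Computationally efficient safe exploration in reinforcement learning. arXiv:2609.22919, 2026.
\bibitem{sage} M.~Prajapat, J.~K\"ohler, M.~Turchetta, A.~Krause, and M.~N.~Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.
\bibitem{scarlett} J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
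\bibitem{shekhar} S.~Shekhar and T.~Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. arXiv preprint, 2020.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem{stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem{sui} Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{tokmak} A.~Tokmak, K.~G.~Krishnan, T.~B.~Sch\"on, and D.~Baumann. Safe exploration in reproducing kernel Hilbert spaces. \emph{AISTATS}, 2025.
\bibitem{safemdp} M.~Turchetta, F.~Berkenkamp, and A.~Krause. Safe exploration in finite Markov decision processes with Gaussian processes. \emph{NIPS}, 2016. arXiv:1606.04753.
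\bibitem{goose} M.~Turchetta, F.~Berkenkamp, and A.~Krause. Safe exploration for interactive machine learning. \emph{NeurIPS}, 2019.
\bibitem{vakili} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\bibitem{wachi} A.~Wachi and Y.~Sui. Safe reinforcement learning in constrained Markov decision processes. \emph{ICML}, 2020.
\bibitem{yomdin} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}}

\appendix

\section{Preliminary lemmas}

We use three immediate properties of chains. A $v$-chain from $Y$ remains one if $v$ or $Y$ is increased. Its prefixes are $v$-chains from $Y$. The concatenation of two $v$-chains from $Y$ is again one.

\begin{lemma}\label{lem:chains}
(a) For $\theta\ge0$, $U(r-\theta)=\Rb_\theta(S_0)$. All states in $\Rb_0(S_0)$ are safe.

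(b) Let $v\ge v'$ on $X\subseteq\cS$. If $U_{n-1}(v')\subseteq X$, then $U_n(v')\subseteq U_n(v)$. If $U(v)\subseteq X$, then $U(v')\subseteq U(v)$.
\end{lemma}
\begin{proof}
(a) Write $v=r-\theta$, $U=U(v)$ and $R=\Rb_\theta(S_0)$. Concatenating one chain for each state of $U$ gives a chain whose set of entries is $U$. Any state of $E(Z_v(U))$ extends it, so $E(Z_v(U))\subseteq U$. The reverse inclusion holds because all witnesses lie in $U$. Thus $U$ is the strongly connected component of $S_0$ in $S_0\cup Z_v(U)$.

If $S\subseteq U$, then $\Rs_\theta(S)\subseteq S_0\cup Z_v(U)$. Every state of $R_\theta(S)$ lies on a path in this set that starts and ends in $U$, so $R_\theta(S)\subseteq U$. By induction, $R\subseteq U$.

Conversely, each state of $E(Z_v(R))$ lies on a path in $\Rs_\theta(R)$ that starts and ends in $S_0\subseteq R$. If one state of this path is in $R$, the next is in $R_\theta(R)=R$. Hence $E(Z_v(R))\subseteq R$, and induction along a chain gives $U\subseteq R$. Finally, $U(r)\subseteq S_0\cup Z_r(\cS)$, and these states are safe by Lipschitz continuity.

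(b) A $v'$-chain whose witnesses lie in $X$ is a $v$-chain. This proves the first claim. For the second, take a $v'$-chain from $\emptyset$. If its first $i-1$ entries lie in $X$, then its first $i$ entries form a $v$-chain, so the $i$-th lies in $U(v)\subseteq X$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:models}
The three constructions of Section 3 are models, and have the following properties.

(a) The Lipschitz model has capacity $1$ and fits every safety feature.

(b) The GP model fits $r$ if $\sqrt\lambda\,\|r\|_k\le\epsilon/16$. If $\tau\ge(3\gamma_\tau+2)\lceil\sigma^2/\lambda\rceil$, its capacity is at most $3\gamma_\tau+1$.

(c) The polynomial model has capacity at most $q_p=C(d,p)\log(3L/\epsilon)$. At every level $j\ge j(\nu,B)$, it fits all safety features in $\cF^\nu(B)$, provided that $\nu<p+1$.
\end{lemma}
\begin{proof}
Part (a) is immediate.

(b) The posterior variance at $y$ equals
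\[
\min_{\w}\ \Big\|k(y,\cdot)-\sum_i\w_ik(x_i,\cdot)\Big\|_k^2+\lambda\|\w\|_2^2,
\]
and $\w(y)$ is the minimizer. So it is at most $\lambda$ at a site, and does not increase when a site is added. At a covered point, both terms are at most $\lambda$. This gives $\|\w(y)\|_2\le1$ and, by Cauchy--Schwarz, an error of at most $\sqrt\lambda\|r\|_k$.

Appending a site with posterior variance above $\lambda$ at least doubles $\det(\mathbf I+\mathbf K/\lambda)$. Suppose that an admissible list has length $n=\lfloor3\gamma_\tau\rfloor+2$. Repeating each site $\lceil\sigma^2/\lambda\rceil$ times gives at most $\tau$ states, so
\[
(n-1)\log2\le\log\det(\mathbf I+\mathbf K/\lambda)\le2\gamma_\tau .
\]
This contradicts $n-1>3\gamma_\tau$, because $3\log2>2$.

(c) After one site, $\det\mathbf V=\eta^{2(P-1)}>0$. Sites are covered because $\phi(x_i)\phi(x_i)^{\mathrm T}\preceq\mathbf V$, and coverage grows with $\mathbf V$. Each further site of an admissible list at least doubles $\det\mathbf V$. By Hadamard's inequality, its length $n$ therefore satisfies $2^{n-1}\eta^{2(P-1)}\le(n+1)^P$. This gives the capacity bound.

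For a covered $y$, let $\zeta=\mathbf V^{-1}\phi(y)$. Then
\[
\|\w(y)\|_2^2+\eta^2\|\mathbf J\zeta\|_2^2=\zeta^{\mathrm T}\mathbf V\zeta\le1,\qquad
\phi(y)-\sum_i\w_i(y)\phi(x_i)=\eta^2\mathbf J\zeta .
\]
On the block, $r$ is within $\xi=\epsilon/(64\sqrt{q_p})$ of a polynomial $\vartheta^{\mathrm T}\phi$. The oscillation of this polynomial on the block is at most $\sqrt dL+2\xi\le(\sqrt d+2)L$. Oscillation is a norm on polynomials of degree at most $p$ modulo constants, so $\|\mathbf J\vartheta\|_2\le C_0L$ for some $C_0=C_0(d,p)\ge1$. Take $c_0=1/(32C_0)$. The error at $y$ is then at most
\[
\eta\|\mathbf J\vartheta\|_2+\xi(1+\|\w(y)\|_1)\le\epsilon/32+2\xi\sqrt{q_p}=\epsilon/16.\qedhere
\]
\end{proof}

We use the standard fact that the Mat\'ern-$\nu$ RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. The RKHS on the cube consists of the restrictions, with the norm of a minimal extension.

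\begin{lemma}\label{lem:classes}
Let $u=\lfloor\nu\rfloor+1$ and $0<w\le1$.

(a) Every $L$-Lipschitz function lies in $\cF^1(\sqrt dL)$, and $\cH^\nu(B)\subseteq\cF^\nu(CB)$.

(b) If $g$ is smooth, $|g|\le a$, and its derivatives of order $u$ are bounded by $aw^{-u}$, then $g\in\cF^\nu(Caw^{-\nu})$.

(c) If $g$ is smooth with compact support, all translates of $g(\cdot/w)$ lie in $\cH^\nu(C_gw^{-\nu})$, where $C_g$ does not depend on $w$.
\end{lemma}
\begin{proof}
(a) For the first claim, approximate by a constant. For the second, write the minimal extension as $r(y)=\int\hat r(\xi)e^{i\xi\cdot y}d\xi$. On a cube of side $\ell$, drop the frequencies $\|\xi\|>1/\ell$. Replace the other exponentials by their Taylor polynomials of degree $u-1$ at a corner, and take the real part. By Cauchy--Schwarz, the error is at most
\[
C\int|\hat r(\xi)|\min\{1,\ell\|\xi\|\}^ud\xi\le CB\Big(\int\|\xi\|^{-2\nu-d}\min\{1,\ell\|\xi\|\}^{2u}d\xi\Big)^{1/2}\le CB\ell^\nu .
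\]
The last integral converges because $0<\nu<u$.

(b) The better of the zero polynomial and a Taylor polynomial has error at most $Ca\min\{1,(\ell/w)^u\}\le Ca(\ell/w)^\nu$.

(c) The squared Sobolev norm is $w^d\int(1+\|\xi\|^2/w^2)^{\nu+d/2}|\hat g(\xi)|^2d\xi$, which is at most $w^{-2\nu}$ times that of $g$.
\end{proof}

The next lemma is a known result, which we cite without proof. It is a weak form of the quasi-convex decomposition with parameters~\cite{kurdyka,kocel}; see also~\cite[Chapter~4]{yomdin}.

\begin{lemma}\label{lem:tame}
Let $F\subseteq\mathbb R^n\times[0,1]^d$ be semialgebraic. There is a constant $K$ such that every fiber $\{y\mid(a,y)\in F\}$ is a union of at most $K$ sets, in each of which any two points are joined by a curve of length at most $K$ that stays in the set.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Condition on the history at the start of the $u$-th refresh of run $j$. Its sites, its weights and $\kappa$ are then fixed. Let $\bar\omega\in\mathbb R^n$ hold the mean noise at each site. For a fixed $\w$ with $\|\w\|_2\le1$, the variable $\w^{\mathrm T}\bar\omega$ is a sum of noise terms with predictable coefficients whose squares sum to at most $1/\kappa$. Measurements of other runs have coefficient zero. By the Azuma--Hoeffding inequality, the probability that the refresh is completed with $|\w^{\mathrm T}\bar\omega|>\epsilon/32$ is at most $2\exp(-\kappa\epsilon^2/(2^{11}\sigma^2))$.

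If $|\cX|\le5^n$, take a union bound over the vectors $\w(y)$. Otherwise, take it over a $1/2$-net of the unit sphere with at most $5^n$ points, which yields $\|\bar\omega\|_2\le\epsilon/16$. In both cases, by~\eqref{eq:kappa}, we have $|\w(y)^{\mathrm T}\bar\omega|\le\epsilon/16$ for all covered $y$, except with probability $\delta/(4(j+1)^2u^2)$. These probabilities sum to less than $\delta$ over $j\ge0$ and $u\ge1$. A model that fits adds an error of at most $\epsilon/16$.
\end{proof}

\section{Safety}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
A $(v-\epsilon/4)$-chain from $\emptyset$ to $z$ is a $v$-chain from $Y$ to $z$, so the chain requested by the algorithm exists. Each witness lies in $E(Y)$ when it is processed, because the sets $Z_v(\{x\})$ of its predecessors have been added to $Y$. The same holds for $z$ when it becomes a site. Since $E(Y)$ only grows, all sites remain in it. The set $E(Y)$ is strongly connected and contains $S_0$, so all required movements are possible.

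The sites of the planner are distinct. If a run went on forever, its sites and $v$ would eventually be constant. But for $n\ge|\cS|$ we have $U_n(v-\epsilon/4)=U(v-\epsilon/4)\supseteq U(v-\epsilon/2)$, so such a round without a new site returns.

Now let $\cM_0$ fit $r$, and work on $\cE$. A witness $x$ that passes the test satisfies $v(x)\le\mu_0(x)-\epsilon/8\le r(x)$, whatever the planner has done. Let $x_1,\dots,x_n$ be the witnesses that have passed so far in the run. By induction, they form an $r$-chain from $\emptyset$, and $Y\subseteq Z_r(\{x_1,\dots,x_n\})$. Every state of $E(Y)$ extends this chain. Hence $E(Y)\subseteq U(r)=\Rb_0(S_0)$, and these states are safe by Lemma~\ref{lem:chains}(a).
\end{proof}

\section{Completeness}

Throughout this section we work on $\cE$, and consider a run $j$ for which both $\cM_0$ and $\cM_j$ fit $r$. If the algorithm stops before this run ends, the bounds apply to the part that was executed. Let $m$ be the total number of planner sites of the run, and $W$ the number of guard blocks that contain one of its witnesses.

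\begin{lemma}\label{lem:complete}
The run satisfies $v\le r-\epsilon/4$ at all times. It does not abort, and it returns a correct set by the end of round $D$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:conf}, equation~\eqref{eq:v} and Lipschitz continuity, $v\le r-\epsilon/4$ everywhere. Every tested witness thus satisfies $\mu_0(x)-\epsilon/8\ge r(x)-\epsilon/4\ge v(x)$, so the run does not abort. Coverage changes only in blocks that are then refreshed. Hence, at the end of each round,
\begin{equation}\label{eq:lower}
v\ge r-\epsilon/2\quad\text{at all points covered by the planner.}
\end{equation}

We claim that $U_n(r-3\epsilon/4)$ is covered after round $n$. This is trivial for $n=0$. If it holds for $n-1$, then~\eqref{eq:lower} and Lemma~\ref{lem:chains}(b) give $U_n(r-3\epsilon/4)\subseteq U_n(v-\epsilon/4)$ at the start of round $n$, and the while loop covers the latter set. Since $U(v-\epsilon/2)\subseteq U(r-3\epsilon/4)=U_D(r-3\epsilon/4)$, the run returns by round $D$.

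At that time $U(v-\epsilon/2)$ is covered, so $v-\epsilon/2\ge r-\epsilon$ on it. Lemma~\ref{lem:chains} yields
\[
\Rb_\epsilon(S_0)=U(r-\epsilon)\subseteq U(v-\epsilon/2)\subseteq U(r)=\Rb_0(S_0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Let $q_0$ and $q$ be the capacities of $\cM_0$ and $\cM_j$. The run makes at most $\min\{m+Wq_0,\,2|\cS|\}$ refreshes, and $W\le m(D-1)$. If $\bar\kappa$ bounds~\eqref{eq:kappa} over these refreshes, the run takes at most
\[
\bar\kappa\,\big(m\min\{q,D\}+Wq_0^2\big)
\]
measurements.
\end{lemma}
\begin{proof}
Every refresh follows a new site, and a state becomes a site at most once for the guard and once for the planner. A planner block is refreshed at most $q$ times and at most once per round. So each planner site takes part in at most $\min\{q,D\}$ refreshes. A guard block is refreshed at most $q_0$ times, with at most $q_0$ sites each time. Finally, a target in round $n\le D$ has a $v$-chain from $Y$ with at most $n-1$ witnesses, so its cheapest chain costs at most $D-1$.
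\end{proof}

We now bound $W$ on a terrain. Let $\pi(y)$ be a state nearest to $y\in[0,1]^d$. Call $y\to y'$ a \emph{hop} for $v$ if
\[
v(y)\ge h+L\|y-y'\|+\epsilon/16 .
\]
A hop remains a hop when $v$ increases.

\begin{lemma}\label{lem:hop}
On a terrain, let $v$ be any $L$-Lipschitz function, and let $y_1\to\dots\to y_n$ be hops with $\pi(y_1)\in E(Y)$. Then $(\pi(y_1),\dots,\pi(y_n))$ is a $v$-chain from $Y$.
\end{lemma}
\begin{proof}
For a hop $y\to y'$, write $s=\pi(y)$ and $s'=\pi(y')$. By (T1) and $\epsilon/16=4L\Delta$,
\[
v(s)-h\ge L(\|y-y'\|+3\Delta)\ge L(\|s-s'\|+\Delta).
\]
So $Z_v(\{s\})$ contains the paths from $s$ to $s'$ and from $s'$ to $s$ given by (T3). Therefore $s\in E(Y')$ implies $s'\in E(Y'\cup Z_v(\{s\}))$ for any $Y'$, and the lemma follows by induction.
\end{proof}

For the next two lemmas, let the planner and the guard use polynomial models with sides $\ell$ and $\ell_0$. Each refresh of a planner block $Q$ produces a polynomial $\bar\mu=\mu-3\epsilon/8$ and the set
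\[
\{y\in Q\mid \phi(y)^{\mathrm T}\mathbf V^{-1}\phi(y)\le1,\ \ \bar\mu(y)\ge h+\epsilon/8\}.
\]
After rescaling, all such sets are fibers of one semialgebraic family that depends only on $d$ and $p$. Its parameters are the entries of $\mathbf V^{-1}$, the coefficients of $\bar\mu-h-\epsilon/8$, and the choice of faces that belong to $Q$. By Lemma~\ref{lem:tame}, the set is a union of at most $K=K(d,p)$ \emph{pieces}, in each of which any two points are joined by a curve of length at most $K\ell$. The \emph{halo} of a piece $\Pi$ is
\[
H=\{y'\in[0,1]^d\mid\exists y\in\Pi\colon\ \bar\mu(y)-L\|y-y'\|\ge h+\epsilon/8\}.
\]
We call such a point $y$ an \emph{anchor} of $y'$.

\begin{lemma}\label{lem:halo}
At any time after the refresh that created a halo $H$ and the ensuing update of $v$, any two points of $H$ are joined by a sequence of hops whose images under $\pi$ meet at most $\Gamma=C(\ell/\ell_0+\log(3L/\epsilon))$ guard blocks.
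\end{lemma}
\begin{proof}
We go from the first point to its anchor, then to an anchor of the second point, and then to the second point.

Let $y$ be the first anchor, and put $g(x)=\bar\mu(y)-L\|y-x\|-h$. By~\eqref{eq:v}, $v\ge h+g$. On the segment from the first point to $y$, we have $g\ge\epsilon/8$. From a point $x$ of this segment, a move of length $\min\{g(x)/(2L),\|x-y\|\}$ towards $y$ is therefore a hop. It either reaches $y$ or multiplies $g$ by $3/2$, and it reaches $y$ once $g(x)\ge2\sqrt dL$. This stage takes at most $C\log(3L/\epsilon)$ hops.

Next, follow a curve of length at most $K\ell$ within the piece to the second anchor. On this curve $v\ge h+\epsilon/8$, so steps of arc length $4\Delta$, and a shorter last step, are hops. Cut the curve into at most $1+K\ell/\ell_0$ arcs of length at most $\ell_0$. If $\ell_0\le4\Delta$, each arc carries at most three of the points. Otherwise, the images of the points on one arc form a set of diameter less than $2\ell_0$. In both cases, an arc contributes at most $3^d$ blocks.

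The last stage is a single hop, by the definition of an anchor.
\end{proof}

\begin{lemma}\label{lem:steiner}
On a terrain, $W\le C\,\Gamma\,m\log(2m)$.
\end{lemma}
\begin{proof}
Consider the graph whose vertices are the set $S_0$, called the root, and the halos created so far. Two vertices are adjacent if they intersect. This graph only grows, and its final number of vertices is $G\le1+Km$. Let $z_1,\dots,z_m$ be the targets in the order of their selection.

\emph{Each target lies in a vertex connected to the root.} This is clear if $z_i\in S_0$. Otherwise, $z_i\in U(v-\epsilon/4)$ and $v$ is $L$-Lipschitz. So there is a path $s_0,\dots,s_n=z_i$ with $s_0\in S_0$ and $v(s_l)\ge h+\epsilon/4$ for $l\ge1$. Since $\epsilon/8+L\Delta<\epsilon/4$, equation~\eqref{eq:v} provides, for each $l\ge1$, an earlier refresh and a point $y$ covered in it with
\[
\bar\mu(y)-L\|y-s_l\|\ge h+\epsilon/8+L\Delta .
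\]
Then $y$ belongs to a piece, and by (T2) the halo of this piece contains both $s_l$ and $s_{l-1}$. These halos form a walk from the root to a vertex containing $z_i$.

\emph{The cost of one target.} Fix such a vertex $H_i\ni z_i$. Let $e_i$ be its distance to $\{S_0,H_1,\dots,H_{i-1}\}$ in the graph at the time when $z_i$ is selected. At that time, $E(Y)$ contains $S_0$ and all earlier targets. Follow a shortest walk in the graph towards $H_i$. Start from the earlier target in its first vertex or, if that vertex is the root, from a state of $S_0$ in the next one. Pass between consecutive halos through a common point. By Lemmas~\ref{lem:hop} and~\ref{lem:halo}, this gives a $v$-chain from $Y$ to $z_i$ of cost at most $\Gamma(e_i+1)$. If $H_i$ is the root, the chain $(z_i)$ has cost zero. The algorithm takes a cheapest chain, so $W\le\Gamma\sum_i(e_i+1)$.

\emph{Summing the distances.} We apply the packing argument for greedy Steiner trees to the growing graph. Fix an integer $a\ge1$. For each $i$ with $e_i\ge2a-1$, mark the $a$ vertices nearest to $H_i$ on its shortest walk, including $H_i$. If indices $i<i'$ marked a common vertex, then $H_{i'}$ would be within distance $2a-2$ of $H_i$ in the later graph. This contradicts $e_{i'}\ge2a-1$. So at most $G/a$ indices satisfy $e_i\ge2a-1$. Since $e_i\le2\,|\{a\ge1\mid 2a-1\le e_i\}|$,
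\[
\sum_ie_i\le2\sum_{a=1}^G\frac Ga\le2G(1+\log G).\qedhere
\]
\end{proof}

\section{Main results}

\begin{lemma}\label{lem:schedule}
Work on $\cE$, let $\cM_0$ fit $r$, and let $T_i$ bound the number of measurements of run $i$. Then \alg{} stops with a correct report after at most $2T_0$ measurements. If $\cM_i$ fits $r$ for all $i\ge j$, then $\hat S_t$ is correct for all $t\ge2(j+1)^2T_j$.
\end{lemma}
\begin{proof}
By the end of tick $n$, at most $\sum_{i\ge0}n/(i+1)^2<2n$ measurements have been taken. Every run takes at least one measurement, since $S_0$ is initially uncovered. So run $j$ has returned by tick $(j+1)^2T_j$, unless the algorithm has already stopped. From then on, the report comes from run $0$ or from a run $i\ge j$, and it is correct by Lemma~\ref{lem:complete}. The same count for run $0$ gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
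Work on $\cE$. The Lipschitz model fits $r$, so (i) follows from Lemma~\ref{lem:safe}. By the same lemma, all sites and witnesses lie in $\Rb_0(S_0)$. In run $0$ we thus have $q=q_0=1$ and $m,W\le\cN$. Lemma~\ref{lem:cost} gives $T_0\le2\cN\bar\kappa$ with $\bar\kappa\le C\lceil\sigma^2/\epsilon^2\rceil\log(2\cN/\delta)$, and Lemma~\ref{lem:schedule} gives (ii).

For (iii), note that $\tau$ exists because $\gamma_t=O(\log t)$ on a finite set. Since $2^j\ge B/\epsilon$, all models $\cM_i$ with $i\ge j$ fit $r$ by Lemma~\ref{lem:models}(b). For run $j$ we have $1/\lambda\le2^{10}B^2/\epsilon^2$, so the same lemma gives $m\le3\gamma_\tau+1$. By Lemma~\ref{lem:cost}, $T_j\le2mD\bar\kappa$ with $\bar\kappa\le C\lceil\sigma^2/\epsilon^2\rceil\log(2j|\cS|/\delta)$. Lemma~\ref{lem:schedule} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terrain}]
Work on $\cE$, and let $\lesssim$ hide factors $C\log^C(3L/\epsilon)$. By Lemma~\ref{lem:models}(c), $\cM_0$ fits $r$, and (i) follows from Lemma~\ref{lem:safe}. Put $j=j(\nu,B)$, $\ell=2^{-j}$ and $\ell_0=2^{-j(\alpha,A)}$. Then
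\[
q_p\lesssim1,\qquad j\lesssim1,\qquad 1/\ell\lesssim N_B,\qquad1/\ell_0\lesssim N_A .
\]
Runs $0$ and $j$ each make at most $2q_p(\ell^{-d}+\ell_0^{-d})$ refreshes, each with at most $q_p$ sites. Since $N_B\le N_A\le\sqrt dL/\epsilon$, equation~\eqref{eq:kappa} gives $\bar\kappa\lesssim\lceil\sigma^2/\epsilon^2\rceil\log(2/\delta)$ for both.

In run $0$, $m\le q_p\ell_0^{-d}$ and $W\le\ell_0^{-d}$. So $T_0\lesssim\bar\kappa N_A^d$ by Lemma~\ref{lem:cost}, and Lemma~\ref{lem:schedule} gives (ii).

Under the assumptions of (iii), all models $\cM_i$ with $i\ge j$ fit $r$. In run $j$, $m\le q_p\ell^{-d}$, and Lemma~\ref{lem:steiner} gives
\[
W\lesssim(\ell/\ell_0+1)\,\ell^{-d}\lesssim N_AN_B^{d-1}+N_B^d\le2N_AN_B^{d-1}.
\]
Hence $T_j\lesssim\bar\kappa N_AN_B^{d-1}$ by Lemma~\ref{lem:cost}, and Lemma~\ref{lem:schedule} gives (iii).
\end{proof}

\section{Lower bounds}

Both lower bounds use $h=0$ and the flat feature $r_0\equiv2\epsilon$. Smooth perturbations, called \emph{pockets}, force the agent to visit many places. Rough perturbations, called \emph{walls}, force it to measure along every route to them.

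We let the interaction continue formally after an unsafe visit, which does not change the probability of such a visit. Let $r'$ differ from $r_0$ by at most $3\epsilon$, and let $T$ count those of the first $t$ measurements that are taken where $r'\ne r_0$. Let $F$ be an event determined by the first $t$ measurements and the internal randomness of the algorithm, with probabilities $a$ under $r_0$ and $a'$ under $r'$. The change-of-measure inequality for bandits~\cite{garivier} gives
\[
\frac{9\epsilon^2}{2\sigma^2}\,\mathbb E_{r_0}[T]\ \ge\ a\log\frac a{a'}+(1-a)\log\frac{1-a}{1-a'} .
\]
The last term is at least $(1-a)\log(1-a)\ge-a$. So if $a'\le\delta$,
\begin{equation}\label{eq:kl}
\frac{9\epsilon^2}{2\sigma^2}\,\mathbb E_{r_0}[T]\ \ge\ a\log\frac a{e\delta}.
\end{equation}

\begin{lemma}\label{lem:walls}
Let $\delta\le1/10$, and suppose that $\Rb_\epsilon(S_0)=\cS$ for $r_0$. For $1\le j\le M$ and $1\le i\le I$, let $r_j$ and $r_{j,i}$ be safety features within $3\epsilon$ of $r_0$ such that
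\begin{enumerate}
\item[(a)] each $r_j$ has an unsafe state;
\item[(b)] every path from $S_0$ to $\{r_j\ne r_0\}$ visits a state that is unsafe for $r_{j,i}$;
\item[(c)] the sets $\{r_{j,i}\ne r_0\}$ are pairwise disjoint.
\end{enumerate}
Suppose that an algorithm has a correct $\hat S_t$ with probability at least $1-\delta$ for $r_0$ and for each $r_j$. Let $F_j$ be the event that one of its first $t$ measurements is taken in $\{r_j\ne r_0\}$. Then $\mathbb P_{r_0}(F_j)\ge4/5$. If the algorithm is also safe with probability at least $1-\delta$ for each $r_{j,i}$, then
\[
t\ge MI\,\frac{\sigma^2}{14\epsilon^2}\log\frac1\delta .
\]
\end{lemma}
\begin{proof}
The report $\cS$ is the only correct one for $r_0$, and by (a) it is incorrect for $r_j$. The event $\{\hat S_t=\cS\}\setminus F_j$ has the same probability under both features, and this probability is at most $\delta$. Hence $\mathbb P_{r_0}(F_j)\ge1-2\delta\ge4/5$.

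By (b), $F_j$ has probability at most $\delta$ under $r_{j,i}$. For $a\ge4/5$ and $\delta\le1/10$, the right side of~\eqref{eq:kl} is at least $\frac13\log(1/\delta)$. So under $r_0$, the expected number of the first $t$ measurements taken in $\{r_{j,i}\ne r_0\}$ is at least $\frac{2\sigma^2}{27\epsilon^2}\log(1/\delta)$. By (c), these numbers sum to at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:hop} with $v\equiv\epsilon$ and Lemma~\ref{lem:chains}(a) show that $\Rb_\epsilon(S_0)=\cS$ for $r_0$. Fix a smooth even function $\psi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For a large constant $C_1\ge\sqrt d$, set
\[
w=C_1/N_A\ge\Delta,\qquad b=4C_1/N_B\ge4w,\qquad I=\lfloor b/(2w)\rfloor\ge N_A/N_B .
\]
Since $N_B\ge C$, we may assume that $b\le1/20$. Extend $\{s_0\}$ to a maximal set of states $\{s_0,c_1,\dots,c_M\}$ with pairwise distances at least $4b$. By (T1), the balls of radius $5b$ around these states cover the cube. Thus $M+1\ge(10b)^{-d}\ge2$, and $MI\ge cN_AN_B^{d-1}$. Define
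\[
r_j(x)=2\epsilon-3\epsilon\,\psi\Big(\frac{\|x-c_j\|}b\Big),\qquad
r_{j,i}(x)=2\epsilon-3\epsilon\,\psi\Big(\frac{\|x-c_j\|-b-(2i-1)w}w\Big).
\]

All of these functions equal $2\epsilon$ at $s_0$. For each fixed $u\ge1$, the derivatives of order $u$ are bounded by $C\epsilon b^{-u}$ for $r_j$, and by $C\epsilon w^{-u}$ for $r_{j,i}$. The latter uses that $\|x-c_j\|\ge b\ge w$ on the wall. Moreover,
\[
\epsilon/w\le\sqrt dL/C_1,\qquad\epsilon b^{-\alpha}\le\epsilon w^{-\alpha}=AC_1^{-\alpha},\qquad\epsilon b^{-\nu}=B(4C_1)^{-\nu}.
\]
The constant $2\epsilon$ has norm at most $C\epsilon$ in both Mat\'ern spaces, and $\epsilon=AN_A^{-\alpha}=BN_B^{-\nu}$. Choose $C_1$ large, and then the lower bound on $N_B$ large. By Lemma~\ref{lem:classes}, all the functions are $L$-Lipschitz and lie in $\cF^\alpha(A)$. In addition, $r_0$ and the $r_j$ lie in $\cF^\nu(B)\cap\cH^\nu(B)\cap\cH^\alpha(A)$.

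We check the conditions of Lemma~\ref{lem:walls}. Condition (a) holds because $r_j(c_j)=-\epsilon$. The function $r_{j,i}$ equals $-\epsilon$ on a closed shell of thickness $w$ that separates $s_0$ from the ball of radius $b$ around $c_j$. By (T2), no path can jump over this shell, which gives (b). The walls around $c_j$ occupy disjoint open annuli within distance $2b$ of $c_j$, which gives (c). The first claim follows.

For the second claim, the walls may be too large in norm to lie in $\cH^\alpha(A)$, so we replace them by small bumps. Take a maximal set of states with pairwise distances at least $w/2$, and remove those within distance $w$ of $s_0$. Call the result $\mathcal G$. A volume comparison shows that $|\mathcal G|\le CN_A^d$, and that each point is within distance $w$ of at most $5^d$ elements of $\mathcal G$. For $z\in\mathcal G$ and $C_1$ large, the function $2\epsilon-3\epsilon\psi(\|x-z\|/w)$ is a safety feature in $\cH^\alpha(A)$, by Lemma~\ref{lem:classes}(c). It is unsafe within distance $w/2$ of $z$.

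Let $a_z$ be the probability under $r_0$ that the agent comes within distance $w/2$ of $z$ by the time of its $t$-th measurement, and put $\Sigma=\sum_za_z$. On $F_j$, the agent visits a state in each of the $I$ closed shells around $c_j$. Each such state is at distance less than $w/2$ from an element of $\mathcal G$. These elements are distinct, also for different $j$, because distinct shells are at least $w$ apart. The first part of Lemma~\ref{lem:walls} therefore gives $\Sigma\ge\frac45MI$. Summing~\eqref{eq:kl} over $z$ and applying Jensen's inequality,
\[
5^d\,t\,\frac{9\epsilon^2}{2\sigma^2}\ \ge\ \sum_{z\in\mathcal G}a_z\log\frac{a_z}{e\delta}\ \ge\ \Sigma\log\frac{\Sigma}{e|\mathcal G|\delta}\ \ge\ \frac25MI\log\frac1\delta .
\]
The last step uses $\Sigma/(e|\mathcal G|)\ge\sqrt\delta$, which holds for $\delta\le cN_A^{-2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spider}]
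Attach $M$ disjoint paths, each with $5I+3$ states, to a root $s_0$, and let $S_0=\{s_0\}$. All edges can be traversed in both directions. Let $\rho$ be the graph distance and $L=\epsilon$. Then $\Rb_\epsilon(S_0)=\cS$ for $r_0$.

For a state $z$, put $\varphi_z(s)=\max\{0,1-\rho(s,z)/3\}$. Let $c_j$ be the last state of path $j$, and let $c_{j,i}$ be its state at distance $5i-2$ from the root. The safety features
\[
r_j=r_0-3\epsilon\varphi_{c_j},\qquad r_{j,i}=r_0-3\epsilon\varphi_{c_{j,i}}
\]
satisfy (a)--(c) of Lemma~\ref{lem:walls}. The set $U(r-3\epsilon/4)$ is $\cS$ for $r=r_0$, and it is $\cS$ without the last two states of path $j$ for $r=r_j$. In both cases, the direct path from the root to any of its states is a chain, so $D\le5I+4\le9I$.

Take $k(s,s')=1+\sum_j\varphi_{c_j}(s)\varphi_{c_j}(s')$ and $B=4\epsilon$. Then $r_0$ and the $r_j$ have norm at most $\sqrt{13}\,\epsilon\le B$. The kernel has rank at most $M+1$ and satisfies $k(s,s)\le2$, so
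\[
\gamma_n\le\frac{M+1}2\log\Big(1+\frac{2n}{M+1}\Big).
\]
A sufficiently large constant multiple of $M+1$ thus satisfies the inequality that defines $\tau$, and $\gamma_\tau\le CM$. Lemma~\ref{lem:walls} completes the proof.
\end{proof}

\end{document}
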